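# An asymptotically sharp linear rate for the inexact fixed matrix iteration for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact fixed matrix iteration of Y. Lei (Numer. Algor. 69, 227–251, 2015) minimizes $f(x)=\|(b-Ax)_+\|^2$ by taking $s$ LSQR steps in each outer iteration. Lei proved that the gradients tend to zero and that the residuals converge. We prove that, in exact arithmetic, every outer iteration multiplies $f-\min f$ by at most $(H^2-1)/(H^2+1)$, and that the iterates converge linearly to a minimizer. No rank or consistency assumption is needed. Here $H$ is the Hoffman constant of the solution set in the norm whose square is $(1-\omega)\|Ad\|^2+\omega\|A\|_2^2\|d\|^2$, with $\omega=\frac12\sin^2\frac{\pi}{2s}$. For every $s$, this one-step bound is false for all smaller weights $\omega$. The worst-case number of outer iterations needed to reduce $f-\min f$ by a factor $\varepsilon$ lies between $\frac12(H^2-1)\ln(1/\varepsilon)$ and $\lceil\frac12H^2\ln(1/\varepsilon)\rceil$.

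**Keywords** Linear inequalities · Inconsistent systems · Inexact fixed matrix iteration · LSQR method · Hoffman constant · Fejér kernel

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ be nonzero and let $b\in\mathbb R^m$. Systems of inequalities $Ax\ge b$ built from measured data often have no solution. One then considers the least squares problem

$$\min_{x\in\mathbb R^n} f(x)=\|(b-Ax)_+\|^2, \tag{1.1}$$

where $v_+$ is the componentwise positive part of $v$ and $\|\cdot\|$ is the Euclidean norm. We write $X^*$ for the set of minimizers and $f^*$ for the minimum. All minimizers have the same residual $y^*=(b-Ax^*)_+$.

Newton-type methods for (1.1) go back to Han [6] and work with a changing submatrix of $A$. The fixed matrix (FM) iteration of Dax [2] always uses the whole matrix. It sets $x_{k+1}=x_k+u_k$, where $u_k$ minimizes $\|Au-y_k\|$ and $y_k=(b-Ax_k)_+$. Hybrids of the two approaches are studied in [2, 12].

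For large problems, Lei [10] replaced the exact minimization by $s$ steps of LSQR [16]. This is the inexact fixed matrix (IFM) iteration. The main theorem of [10] states that $A^Ty_k\to0$ for every $s\ge1$, and its corollary gives $y_k\to y^*$. Neither a rate nor the convergence of $x_k$ is established there.

To compare rates we need some notation. Let $L=\|A\|_2^2$, let $\sigma$ be the smallest positive singular value of $A$, and put $\kappa=\|A\|_2/\sigma$. For $0\le\omega\le1$ define

$$\|d\|_\omega^2=(1-\omega)\|Ad\|^2+\omega L\|d\|^2. \tag{1.2}$$

Let $H_\omega$ be the smallest constant such that

$$\min_{x^*\in X^*}\|x^*-x\|_\omega\le H_\omega\|(b-y^*-Ax)_+\|\qquad\text{for all }x\in\mathbb R^n. \tag{1.3}$$

It is finite by Hoffman's theorem [8]; see [17] for Hoffman constants in general norms. The constant $H_1$ is $\|A\|_2$ times the Euclidean Hoffman constant. The constant $H_0\le H_1$ depends on $A$ only through its range.

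The existence of some linear rate follows from established techniques, in two ways.

First, an IFM step has the sufficient decrease property of a gradient step. The error bound analysis of descent methods [9, 13, 14] then gives $O(H_1^2\ln(1/\varepsilon))$ iterations to reduce $f-f^*$ by a factor $\varepsilon$. Related uses of Hoffman's bound appear in [11, 18]. This estimate shows no benefit from taking $s>1$.

Second, FM is the method of alternating projections between $\operatorname{Range}(A)$ and $b+\mathbb R^m_+$, which converges linearly [1]. Treating LSQR as an inexact projection and using the Chebyshev bound gives $O(H_0^2(1+\kappa^2/s^2)\ln(1/\varepsilon))$ iterations. This estimate deteriorates whenever $A$ has a small positive singular value.

In this paper we prove that IFM satisfies

$$f(x_{k+1})-f^*\le\frac{H_{\omega_s}^2-1}{H_{\omega_s}^2+1}\,\bigl(f(x_k)-f^*\bigr),\qquad \omega_s=\frac12\sin^2\frac{\pi}{2s}. \tag{1.4}$$

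The resulting iteration bound is never of larger order than either of the two bounds above, and it can be smaller than both by an unbounded factor. Its leading constant is best possible as $H_{\omega_s}\to\infty$. Moreover, for each $s$, the weight $\omega_s$ is exactly the smallest one for which (1.4) holds on all systems. To our knowledge, (1.4) and the optimality of $\omega_s$ are new. Exact arithmetic is assumed throughout.

Section 2 proves the inequality for LSQR residuals on which the analysis rests. Section 3 states the algorithm and proves (1.4) and the convergence of the iterates. Section 4 gives worst-case examples, and Section 5 contains concluding remarks.

## 2 The LSQR method

For $y\in\mathbb R^m$ and $s\ge1$, let

$$\mathcal K_s(A^TA,A^Ty)=\operatorname{span}\{A^Ty,(A^TA)A^Ty,\dots,(A^TA)^{s-1}A^Ty\}.$$

After $s$ steps from zero, LSQR returns the unique minimizer $u$ of $\|Au-y\|$ over this subspace [16]. Put $B=AA^T$. The residual $r=y-Au$ is characterized by

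$$y-r\in\operatorname{span}\{By,\dots,B^sy\},\qquad r\perp\operatorname{span}\{By,\dots,B^sy\}. \tag{2.1}$$

In particular,

$$\langle r,y\rangle=\|r\|^2=\|y\|^2-\|Au\|^2. \tag{2.2}$$

An exact least squares residual is orthogonal to every vector $Ad$. The following lemma is our substitute for this property.

**Lemma 1** *Let $h$ be a real polynomial of degree at most $s$ with $h(0)=1$, and let $\varphi$ be a nonnegative function on the spectrum of $A^TA$. Suppose that*

$$h(\lambda)\ge0\quad\text{and}\quad(1-h(\lambda))\varphi(\lambda)\ge\lambda \tag{2.3}$$

*at every positive eigenvalue $\lambda$ of $A^TA$. Then, for all $\beta\in\mathbb R$ and $d\in\mathbb R^n$,*

$$|\langle\beta y+r,Ad\rangle|\le\|\beta y-r\|\,\langle d,\varphi(A^TA)d\rangle^{1/2}.$$

*Proof* The matrix $T=h(B)$ is positive semidefinite. Since $h(0)=1$, the vector $y-Ty$ lies in the span in (2.1), so $\langle r,Ty\rangle=\langle r,y\rangle$. For $v=\beta y+r$ we obtain

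$$\langle v,Tv\rangle=\langle\beta y-r,T(\beta y-r)\rangle+4\beta\langle r,Ty\rangle\ge4\beta\langle r,y\rangle.$$

Hence

$$\langle v,(I-T)v\rangle\le\|v\|^2-4\beta\langle r,y\rangle=\|\beta y-r\|^2.$$

Let $\sigma_i$ be the positive singular values of $A$. Let $v_i$ and $d_i$ be the coordinates of $v$ and $d$ along the corresponding left and right singular vectors. By (2.3) and the Cauchy–Schwarz inequality,

$$\langle v,Ad\rangle^2=\Bigl(\sum_i\sigma_iv_id_i\Bigr)^2\le\Bigl(\sum_i(1-h(\sigma_i^2))v_i^2\Bigr)\Bigl(\sum_i\varphi(\sigma_i^2)d_i^2\Bigr).$$

The first factor equals $\langle v,(I-T)v\rangle$, and the second is at most $\langle d,\varphi(A^TA)d\rangle$. □

Trigonometric comparison polynomials are a classical tool for analyzing conjugate gradients without a lower spectral bound [7, 15]. Here the polynomial must also be nonnegative, and we use the Fejér kernel. Let $F_s$ be the polynomial of degree $s-1$ defined by

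$$F_s(\sin^2\psi)=\frac{\sin^2(s\psi)}{\sin^2\psi}. \tag{2.4}$$

Equivalently, $F_s(t)=(1-T_s(1-2t))/(2t)$, where $T_s$ is the Chebyshev polynomial of degree $s$. Note that $0\le F_s(t)\le1/t$ on $(0,1]$.

**Theorem 1** *Let $r$ be the residual after $s\ge1$ steps of LSQR with right-hand side $y$, and let $\omega_s=\frac12\sin^2\frac{\pi}{2s}$. Then*

$$|\langle\beta y+r,Ad\rangle|\le\|\beta y-r\|\,\|d\|_{2\omega_s}\qquad\text{for all }\beta\in\mathbb R,\ d\in\mathbb R^n. \tag{2.5}$$

*Proof* Put $S=2\omega_s$ and

$$t(\lambda)=S+(1-S)\frac\lambda L,\qquad\varphi(\lambda)=L\,t(\lambda),\qquad h(\lambda)=S\Bigl(1-\frac\lambda L\Bigr)F_s(t(\lambda)).$$

The degree of $h$ is at most $s$, and $h(0)=SF_s(S)=\sin^2(\pi/2)=1$. For $0\le\lambda\le L$ we have $S\le t(\lambda)\le1$, so

$$0\le h(\lambda)\le\frac{S(1-\lambda/L)}{t(\lambda)}=1-\frac{\lambda}{\varphi(\lambda)}.$$

Thus (2.3) holds. Since $\langle d,\varphi(A^TA)d\rangle=\|d\|_S^2$, Lemma 1 gives (2.5). □

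## 3 The inexact fixed matrix (IFM) iteration

We analyze the algorithm of [10] without modification.

**Algorithm IFM** Choose an integer $s\ge1$ and $x_1\in\mathbb R^n$. For $k=1,2,\dots$, perform the following steps.

*Step 1:* Set $y_k=(b-Ax_k)_+$ and $z_k=(Ax_k-b)_+$.

*Step 2:* Let $u_k$ minimize $\|Au-y_k\|$ over $\mathcal K_s(A^TA,A^Ty_k)$.

*Step 3:* Set $x_{k+1}=x_k+u_k$.

We write $\Delta_k=f(x_k)-f^*$. Before the main theorem we collect some facts about $X^*$ and $H_\omega$. Part (a) below is standard [2, 6]. Hoffman's theorem [8] states that the Euclidean distance from $x$ to a nonempty polyhedron $\{x':Ax'\ge c\}$ is at most $\|(c-Ax)_+\|$ times a constant independent of $x$.

**Lemma 2** *(a) The set $X^*$ is nonempty, and $y^*=(b-Ax^*)_+$ is the same for all $x^*\in X^*$. Moreover, $A^Ty^*=0$ and $X^*=\{x:Ax\ge b-y^*\}$.*

*(b) The constant $H_\omega$ is finite and nondecreasing in $\omega$, and*

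$$1\le H_\omega^2\le\min\bigl\{H_1^2,\ (1+\omega(\kappa^2-1))H_0^2\bigr\}. \tag{3.1}$$

*Proof* (a) The set $\{y:Ax+y\ge b\text{ for some }x\}$ is a nonempty polyhedron, so it has a unique point $y^*$ of least norm. For fixed $x$, the shortest $y$ with $Ax+y\ge b$ is $(b-Ax)_+$. Hence the conditions $x\in X^*$, $(b-Ax)_+=y^*$ and $Ax+y^*\ge b$ are equivalent, and some $x$ satisfies them. The equation $\nabla f(x^*)=0$ gives $A^Ty^*=0$.

(b) The minimum in (1.3) is attained because $X^*$ and $AX^*$ are closed. Finiteness follows from Hoffman's theorem, and monotonicity from $\|Ad\|^2\le L\|d\|^2$.

For $x^*\in X^*$ we have

$$\|(b-y^*-Ax)_+\|\le\|A(x^*-x)\|\le\|x^*-x\|_\omega.$$

Since $A\ne0$, we have $X^*\ne\mathbb R^n$, and therefore $H_\omega\ge1$.

Finally, $X^*$ is invariant under translation by $\operatorname{Null}(A)$. A nearest point for $\|\cdot\|_0$ can thus be chosen with $d=x^*-x\in\operatorname{Range}(A^T)$. Then $L\|d\|^2\le\kappa^2\|Ad\|^2$, which gives the last bound in (3.1). □

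**Theorem 2** *Let $A\ne0$, $b$, $x_1$ and $s\ge1$ be arbitrary, and put $H=H_{\omega_s}$. Then the sequence generated by Algorithm IFM satisfies*

$$\Delta_{k+1}\le q\,\Delta_k\quad\text{for all }k\ge1,\qquad q=\frac{H^2-1}{H^2+1}. \tag{3.2}$$

*Proof* Fix $k$ and let $x^*\in X^*$ be nearest to $x_k$ in $\|\cdot\|_{\omega_s}$. Put $z^*=(Ax^*-b)_+$ and

$$d=x^*-x_k,\qquad e=y_k-y^*,\qquad w=z^*-z_k,\qquad a=\langle y^*,z_k\rangle\ge0.$$

From $b-Ax_k=y_k-z_k$ and $b-Ax^*=y^*-z^*$ we get $Ad=e+w$. The relations $A^Ty^*=0$ and $\langle y_k,z_k\rangle=\langle y^*,z^*\rangle=0$ give

$$\langle y^*,w\rangle=-a,\qquad\langle y^*,e\rangle=a,\qquad\langle e,w\rangle=\langle y_k,z^*\rangle+a\ge a.$$

Consequently,

$$\Delta_k=\|e\|^2+2a,\qquad\langle e,Ad\rangle\ge\|e\|^2+a. \tag{3.3}$$

Since $b-y^*-Ax_k\le e$ componentwise, (1.3) yields

$$\|d\|_{\omega_s}\le H\|e\|. \tag{3.4}$$

We have $A^Te=A^Ty_k$, and $\|Au-y_k\|^2-\|Au-e\|^2$ does not depend on $u$. Hence $u_k$ is also the $s$th LSQR iterate for the right-hand side $e$. Let $r=e-Au_k$ be the corresponding residual. Then $\langle r,e\rangle=\|r\|^2$ and $\langle y^*,r\rangle=a$.

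Let $0\le\gamma\le1$. Because $z_k+\gamma w=(1-\gamma)z_k+\gamma z^*\ge0$, we have

$$b-Ax_{k+1}=y^*+r-z_k\le y^*+r+\gamma w.$$

It follows that $f(x_{k+1})\le\|y^*+r+\gamma w\|^2$, that is,

$$\Delta_{k+1}\le2(1-\gamma)a+\|r+\gamma w\|^2. \tag{3.5}$$

Writing $r+\gamma w=(r-\gamma e)+\gamma Ad$, we find

$$\|r+\gamma w\|^2=\|r-\gamma e\|^2+2\gamma\langle(1-\gamma)e+r,Ad\rangle-2\gamma\langle e,Ad\rangle+\gamma^2\|Ad\|^2.$$

Theorem 1, with right-hand side $e$ and $\beta=1-\gamma$, bounds the second term:

$$2\gamma\langle(1-\gamma)e+r,Ad\rangle\le\|(1-\gamma)e-r\|^2+\gamma^2\|d\|_{2\omega_s}^2.$$

The residual $r$ now cancels, because $\langle r,e\rangle=\|r\|^2$ implies

$$\|r-\gamma e\|^2+\|(1-\gamma)e-r\|^2=\bigl(\gamma^2+(1-\gamma)^2\bigr)\|e\|^2.$$

Also $\|Ad\|^2+\|d\|_{2\omega_s}^2=2\|d\|_{\omega_s}^2$. Substituting these relations into (3.5) and using (3.3) and (3.4), we arrive at

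$$\Delta_{k+1}\le\bigl(1-4\gamma+2\gamma^2(1+H^2)\bigr)\|e\|^2+2(1-2\gamma)a.$$

For $\gamma=1/(1+H^2)$ the right-hand side equals $(1-2\gamma)(\|e\|^2+2a)=q\Delta_k$. □

**Corollary 1** *In the setting of Theorem 2, the sequence $\{x_k\}$ converges to a point $x_\infty\in X^*$. With $E_k=(q^{k-1}\Delta_1)^{1/2}$,*

$$\|y_k-y^*\|\le E_k,\qquad\|A^Ty_k\|\le\|A\|_2E_k,\qquad\|x_k-x_\infty\|\le\frac{\sqrt2\,H}{\sigma}E_k. \tag{3.6}$$

*For $0<\varepsilon<1$, we have $\Delta_{N+1}\le\varepsilon\Delta_1$ whenever*

$$N\ge\tfrac12H^2\ln(1/\varepsilon). \tag{3.7}$$

*Proof* The first two bounds follow from (3.2), (3.3) and $A^Ty^*=0$. The last assertion follows from $q\le\exp(-2/H^2)$.

Taking $\gamma=0$ in (3.5) and using (2.2) gives $\|Au_k\|^2\le\Delta_k-\Delta_{k+1}$, which is inequality (3.9) of [10]. If $\Delta_k>0$, put $t=(\Delta_{k+1}/\Delta_k)^{1/2}\le\sqrt q$. Then

$$\frac{\Delta_k-\Delta_{k+1}}{(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}})^2}=\frac{(1+t)^2}{1-t^2}\le\frac{2(1+q)}{1-q}=2H^2.$$

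Since $u_k\in\operatorname{Range}(A^T)$, we conclude that

$$\sigma\|u_k\|\le\|Au_k\|\le\sqrt2\,H\bigl(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\bigr).$$

This also holds when $\Delta_k=0$. Summation shows that $\{x_k\}$ converges and gives the third bound in (3.6). The limit lies in $X^*$ because $\Delta_k\to0$. □

*Remark 1* By (3.1) and $\omega_s\le\pi^2/(8s^2)$, the bound (3.7) implies both of the bounds described in Section 1. It can be much smaller than either.

For $s\ge2$, take the system of Example 1 below with constant $H=s$. Append any positive number of scalar inequalities $\sigma_ix_i\ge1$ in new variables, with $\sigma_i\le1$ and $\min_i\sigma_i=s^{-2}$. The squares of both sides of (1.3) split over the blocks, so

$$\kappa=s^2,\qquad H_\omega^2=\max\{s^2,\ 1+\omega(s^4-1)\}.$$

Thus $H_{\omega_s}^2=O(s^2)$, whereas $H_1^2$ and $H_0^2(1+\kappa^2/s^2)$ are both at least $s^4$.

*Remark 2* The proof of Theorem 2 concerns a single outer step. If an inner stopping test ends LSQR after $s_k\ge1$ steps, then (3.2) holds at that step with $H=H_{\omega_{s_k}}$.

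*Remark 3* Large outlying singular values cost one inner step each. Let $\mu_1>\dots>\mu_\ell$ be the distinct positive eigenvalues of $A^TA$, and let $0\le j<\min(s,\ell)$. Form the polynomial in the proof of Theorem 1 with $(s,L)$ replaced by $(s-j,\mu_{j+1})$, and multiply it by $\prod_{i\le j}(1-\lambda/\mu_i)$. The product satisfies (2.3) with

$$\varphi(\lambda)=\lambda+2\omega_{s-j}(\mu_{j+1}-\lambda)_+.$$

The proof of Theorem 2 then gives (3.2) with the Hoffman constant for the norm whose square is $\frac12\bigl(\|Ad\|^2+\langle d,\varphi(A^TA)d\rangle\bigr)$. If $s\ge\ell$, the choice $h(\lambda)=\prod_{i\le\ell}(1-\lambda/\mu_i)$, $\varphi(\lambda)=\lambda$ gives (3.2) with $H=H_0$.

## 4 Worst-case examples

The next theorem describes the limits on improving Theorem 2. All systems in it are consistent, and Algorithm IFM starts from $x_1=0$ with $\Delta_1>0$.

**Theorem 3** *Let $s\ge1$.*

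*(i) For every $H>1$ there is a system with $H_\omega=H$ for all $\omega$ on which $\Delta_{N+1}\le\varepsilon\Delta_1$ requires $N\ge\frac12(H^2-1)\ln(1/\varepsilon)$.*

*(ii) For every $\kappa>1$ there is a system with condition number $\kappa$ and $H_0=1$ on which $\Delta_{N+1}\le\varepsilon\Delta_1$ requires $N\ge\frac{\kappa^2-1}{4s^2}\ln(1/\varepsilon)$.*

*(iii) For every $0\le\omega<\omega_s$ there is a system with $m=n=s+1$ on which*

$$\Delta_2>\frac{H_\omega^2-1}{H_\omega^2+1}\,\Delta_1.$$

*(iv) If $s\ge2$, then for every $N\ge1$ there is a system with $m=s+3$, $n=s+2$, $\|A\|_2=1$ and $\operatorname{dist}(x_1,X^*)\le\sqrt3$ on which $\Delta_1=1$ and $\Delta_{N+1}\ge1/9$.*

Part (i) matches (3.7) up to the replacement of $H^2$ by $H^2-1$. In part (ii), the coefficient of $\ln(1/\varepsilon)$ in (3.7) is at most $\frac12+\frac{\pi^2(\kappa^2-1)}{16s^2}$, so the order $s^{-2}$ is correct over arbitrarily many iterations. Part (iii) identifies the optimal weight. Part (iv) shows that, for $s\ge2$, no rate for $\Delta_k$ can depend only on $s$, $\|A\|_2$ and $\operatorname{dist}(x_1,X^*)$. The gradient method, by contrast, has such a rate.

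The four parts are proved in Examples 1–4. Examples 2 and 3 use matrices of the form

$$A=OD^{1/2},\qquad D=\operatorname{diag}(\lambda_0,\dots,\lambda_s),\qquad0<\lambda_0<\dots<\lambda_s=1, \tag{4.1}$$

where $O$ is orthogonal. We call $\mathcal O=O^T\mathbb R^{s+1}_+$ an *orthant*. Any two vectors in an orthant have a nonnegative inner product, and any two vectors with a positive inner product lie in some orthant. The weights in part (b) of the next lemma are of the kind used in the classical worst-case analysis of conjugate gradients [5].

**Lemma 3** *Let $A$ be as in (4.1). Then $Ax\ge b$ is consistent for every $b$, and $H_0=1$.*

*(a) Let $0<\omega\le1$ and $C(\lambda)=\lambda/((1-\omega)\lambda+\omega)$. If $\theta>0$ and $\langle w,C(D)w\rangle\ge\theta\|w\|^2$ for all $w\in\mathcal O$, then $H_\omega^2\le1/\theta$.*

*(b) Let $p$ have degree at most $s$, with $p(0)=1$ and $(-1)^jp(\lambda_j)>0$ for $0\le j\le s$. Suppose that the squares of the coordinates of $y\in\mathbb R^{s+1}$ are proportional to*

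$$\Bigl(\lambda_j\,|p(\lambda_j)|\prod_{i\ne j}|\lambda_j-\lambda_i|\Bigr)^{-1},\qquad j=0,\dots,s. \tag{4.2}$$

*Then the residual after $s$ steps of LSQR with right-hand side $Oy$ is $Op(D)y$.*

*Proof* Since $A$ is invertible, the system is consistent. The correction $d=A^{-1}(b-Ax)_+$ shows that $H_0=1$.

(a) Put $M=(1-\omega)D+\omega I$, and let $d$ minimize $\|d\|_\omega^2=\langle d,Md\rangle$ subject to $Ad\ge b-Ax$. The optimality conditions give $v\ge0$ with $Md=A^Tv$ and $\langle v,Ad\rangle=\langle v,b-Ax\rangle$. Since $AM^{-1}A^T=OC(D)O^T$, we have

$$\theta\|v\|^2\le\langle v,AM^{-1}A^Tv\rangle=\|d\|_\omega^2=\langle v,b-Ax\rangle\le\|v\|\,\|(b-Ax)_+\|.$$

Hence $\|d\|_\omega\le\theta^{-1/2}\|(b-Ax)_+\|$.

(b) The vector $y-p(D)y$ lies in $\operatorname{span}\{Dy,\dots,D^sy\}$. For $1\le l\le s$, the inner product $\langle p(D)y,D^ly\rangle$ is a multiple of

$$\sum_{j=0}^s\frac{\lambda_j^{l-1}}{\prod_{i\ne j}(\lambda_j-\lambda_i)}.$$

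This is a divided difference of order $s$ of a polynomial of degree less than $s$, so it vanishes. The claim follows from (2.1). □

### Example 1: the leading constant

Let $\theta=H^{-2}$, $A=(\sqrt\theta,\sqrt{1-\theta})^T$ and $b=(\sqrt\theta,0)^T$. Then $X^*=[1,\infty)$ and $\|d\|_\omega=|d|$. For $x<1$ we have $\|(b-Ax)_+\|\ge\sqrt\theta(1-x)$, with equality on $[0,1)$. Hence $H_\omega=H$.

For $x_k\in[0,1)$ the step is $u_k=\theta(1-x_k)$, so $\Delta_{k+1}=(1-\theta)^2\Delta_k$ for all $k$. Since $-\ln(1-\theta)\le1/(H^2-1)$, part (i) follows. □

### Example 2: the dependence on $s$ over many iterations

We place a two-cycle of restarted conjugate gradients, as studied by Forsythe [4], inside an orthant. Define $\alpha>0$ by $\cosh\alpha=(\kappa^2+1)/(\kappa^2-1)$, and put $\rho=1/\cosh(s\alpha)$.

Let $p$ be the Chebyshev polynomial of degree $s$ for $[\kappa^{-2},1]$, scaled so that $p(0)=1$. Let $\lambda_0=\kappa^{-2}<\dots<\lambda_s=1$ be its extremal points. Then $p(D)=\rho J$, where $J=\operatorname{diag}((-1)^j)$.

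Choose $y\ne0$ as in (4.2). Lemma 3(b) and (2.2) give $\langle y,Jy\rangle=\rho\|y\|^2>0$. We can therefore choose $O$ with $Oy\ge0$ and $OJy\ge0$, and we put $b=Oy$. Lemma 3(b) applies to $Jy$ as well as to $y$, so by induction

$$b-Ax_{k+1}=\rho^kOJ^ky\ge0,\qquad\Delta_{k+1}=\rho^{2k}\Delta_1.$$

Finally,

$$\ln\rho^{-2}=2\ln\cosh(s\alpha)\le s^2\alpha^2\le2s^2(\cosh\alpha-1)=\frac{4s^2}{\kappa^2-1}.$$

This proves part (ii). □

### Example 3: the optimal weight

Since $H_\omega$ is nondecreasing in $\omega$, we may assume $0<\omega<\omega_s$. Let $C$ be as in Lemma 3(a), and put

$$t(\lambda)=2\omega+(1-2\omega)\lambda,\qquad G(\lambda)=\frac{\lambda}{t(\lambda)},\qquad\text{so that}\qquad C=\frac{2G}{1+G}.$$

We first choose $\lambda_1,\dots,\lambda_s$, then fix a small parameter $\delta$, and finally let $\lambda_0=\tau$ tend to zero.

*Step 1: the eigenvalues.* Choose $c>1$ with $c\omega<\omega_s$, and define $\psi_0\in(0,\frac{\pi}{2s})$ by $\sin^2\psi_0=2c\omega$. For $1\le j\le s-1$ let

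$$\psi_j=\frac{(j+1)\pi}{2s}\quad(j\text{ odd}),\qquad\psi_j=\psi_0+\frac{j\pi}{2s}\quad(j\text{ even}).$$

Then $\psi_0<\psi_1<\dots<\psi_{s-1}\le\pi/2$. Define $\lambda_j$ by $c\,t(\lambda_j)=\sin^2\psi_j$ for $1\le j<s$, and put $\lambda_s=1$. Because $c>1$, we have $0<\lambda_1<\dots<\lambda_s$.

The polynomial

$$h(\lambda)=(1-\lambda)\frac{F_s(c\,t(\lambda))}{F_s(2c\omega)}$$

has degree at most $s$, with $h(0)=1$ and $h(1)=0$. Whenever $c\,t(\lambda)=\sin^2\psi$ with $0<\psi\le\pi/2$, formula (2.4) gives

$$h(\lambda)=(1-G(\lambda))\frac{\sin^2(s\psi)}{\sin^2(s\psi_0)}. \tag{4.3}$$

Thus, for $1\le j<s$, we have $h(\lambda_j)=0$ if $j$ is odd and $h(\lambda_j)=1-G(\lambda_j)$ if $j$ is even. The fraction in (4.3) has a positive derivative at $\lambda=0$, because $s\psi_0<\pi/2$. Since $G'(0)=1/(2\omega)$, it follows that

$$V:=\frac2\omega+4h'(0)>0. \tag{4.4}$$

*Step 2: the LSQR residual.* For $\delta>0$, let $p$ be the polynomial of degree at most $s$ with

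$$p(0)=1,\qquad p(\lambda_j)=(-1)^j\quad(1\le j<s),\qquad p(1)=(-1)^s\delta.$$

Write $p_j$, $G_j$ and $C_j$ for the values at $\lambda_j$. Checking separately odd $j<s$, even $j<s$, and $j=s$ (where $G_s=1$), we find

$$G_j(1+p_j)^2-(1-p_j)^2=4p_j(1-h(\lambda_j)),\qquad1\le j\le s. \tag{4.5}$$

Let $\lambda_0=\tau\in(0,\lambda_1)$ be so small that $p(\tau)>0$. Let $y$ be the positive vector given by (4.2), scaled to have first coordinate $1$, and write $y=(1,\sqrt\tau\,\xi(\tau))$. As $\tau\to0$, the vector $\xi(\tau)$ tends to a positive vector $\xi\in\mathbb R^s$ with

$$\xi_j^2=\frac{\nu_j}{|p_j|},\qquad\nu_j=\frac{\lambda_1\cdots\lambda_s}{\lambda_j^2\prod_{1\le i\le s,\,i\ne j}|\lambda_j-\lambda_i|}. \tag{4.6}$$

The numbers $\nu_j$ do not depend on $\delta$.

By Lemma 3(b) and (2.1), $\langle p(D)y,(I-h(D))y\rangle=0$. Dividing by $\tau$ and letting $\tau\to0$ gives

$$\sum_{j=1}^sp_j\xi_j^2(1-h(\lambda_j))=h'(0). \tag{4.7}$$

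*Step 3: a second vector.* Let $P=\operatorname{diag}(p_1,\dots,p_s)$ and $\widehat C=\operatorname{diag}(C_1,\dots,C_s)$. For $\chi\in\mathbb R^s$ consider

$$\Phi(\chi)=\frac2\omega+\frac12\langle\xi+\chi,\widehat C(\xi+\chi)\rangle-\|\xi-P\xi\|^2-\|\chi-P\xi\|^2.$$

This quadratic has Hessian $\widehat C-2I$. Since $C_j(1+G_j)=2G_j$, its gradient vanishes at the point $\chi^0$ with coordinates $\chi^0_j=(p_j+G_j(1+p_j))\xi_j$. By (4.5) and (4.7),

$$\Phi(\chi^0)=\frac2\omega+\sum_{j=1}^s\xi_j^2\bigl(G_j(1+p_j)^2-(1-p_j)^2\bigr)=V.$$

Define $\chi_j=\chi^0_j$ for $j<s$, and

$$\chi_s=(\xi_s^2+K)^{1/2},\qquad K=\sum_{j<s}C_j(\xi_j^2-\chi_j^2).$$

By (4.6), $K$ is independent of $\delta$, while $\xi_s^2=\nu_s/\delta$. Hence $\chi_s$ is well defined and positive for small $\delta$. As $\delta\to0$, both $\chi_s-\xi_s$ and $\chi^0_s-\xi_s=2p_s\xi_s$ tend to zero. By (4.4), we may now fix $\delta$ so that

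$$\Phi(\chi)=V-\tfrac12(\chi_s-\chi^0_s)^2>0.$$

Put $\zeta=(\xi+\chi)/2$, which is nonzero because $\zeta_s>0$, and define

$$\eta=\langle\zeta,\widehat C\zeta\rangle>0,\qquad\alpha=\frac1\omega+\eta,\qquad\beta=\|\xi-P\xi\|^2+\|\chi-P\xi\|^2.$$

Since $C_s=1$, the choice of $\chi_s$ gives $\langle\chi,\widehat C\chi\rangle=\langle\xi,\widehat C\xi\rangle$. Therefore

$$\langle\widehat C\zeta,\xi\rangle=\langle\widehat C\zeta,\chi\rangle=\eta,\qquad2\alpha-\beta=\Phi(\chi)>0. \tag{4.8}$$

*Step 4: the orthant.* From now on only $\tau$ varies. Put

$$\eta_\tau=\min\{\eta,\langle\widehat C\zeta,\xi(\tau)\rangle\},\qquad v=(1,\sqrt\tau\,\chi),\qquad g=(-\sqrt\tau\,\eta_\tau,\ \widehat C\zeta).$$

By (4.8), $\eta_\tau\to\eta$, $\langle g,y\rangle\ge0$ and $\langle g,v\rangle\ge0$. The projections of $y$ and $v$ onto $g^\perp$ both tend to $(1,0,\dots,0)$. For small $\tau$ they therefore lie in a common orthant of $g^\perp$. Adjoining $g/\|g\|$ to its generators gives an orthant $\mathcal O=O^T\mathbb R^{s+1}_+$ that contains $y$, $v$ and $g$. We take $A=OD^{1/2}$ and $b=Oy$.

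Let $w=(w_0,w')\in\mathcal O$ be a unit vector with $\langle w,C(D)w\rangle\le\alpha\tau$. Since $\widehat C$ is fixed and positive definite, $\|w'\|=O(\sqrt\tau)$ and $w_0^2=1-O(\tau)$. For small $\tau$, the inequality $\langle w,y\rangle\ge0$ forces $w_0>0$. The inequality $\langle w,g\rangle\ge0$ then gives $\langle\widehat C\zeta,w'\rangle\ge\sqrt\tau\,\eta_\tau w_0>0$. By the Cauchy–Schwarz inequality for the inner product defined by $\widehat C$,

$$\langle w,C(D)w\rangle\ge C(\tau)w_0^2+\frac{\tau\eta_\tau^2w_0^2}{\eta}=\alpha\tau+o(\tau),$$

uniformly in such $w$. Thus the minimum of $\langle w,C(D)w\rangle$ over all unit vectors of $\mathcal O$ is at least $\alpha\tau+o(\tau)$. Lemma 3(a) gives $H_\omega^{-2}\ge\alpha\tau+o(\tau)$, and hence

$$\frac{H_\omega^2-1}{H_\omega^2+1}\le1-2\alpha\tau+o(\tau). \tag{4.9}$$

*Step 5: the first IFM step.* Since $b\ge0$, we have $y_1=b$ and $\Delta_1=\|y\|^2=1+O(\tau)$. By Lemma 3(b), $b-Ax_2=Or$, where

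$$r=p(D)y=(p(\tau),\sqrt\tau\,P\xi(\tau)),\qquad p(\tau)=1+O(\tau).$$

Using $v\in\mathcal O$ and (2.2), we obtain

$$\Delta_2=\|r\|^2-\operatorname{dist}(r,\mathcal O)^2\ge\|y\|^2-\|y-r\|^2-\|v-r\|^2=\Delta_1-\beta\tau+o(\tau).$$

Hence $\Delta_2/\Delta_1\ge1-\beta\tau+o(\tau)$. Since $\beta<2\alpha$, comparison with (4.9) proves part (iii) for small $\tau$. □

### Example 4: no rate from the initial distance alone

Let $s\ge2$, $0<\tau<1$, $\nu=(2+s\tau^2)^{1/2}$ and $\lambda_j=j/(s+1)$ for $1\le j\le s$. Choose an orthonormal basis $g_1,g_2,g_3,w_1,\dots,w_s$ of $\mathbb R^{s+3}$ such that the first two coordinate vectors are

$$\mathbf e_1=\frac{g_1+g_2-g_3}{\sqrt3},\qquad\mathbf e_2=\frac{-g_2-g_3+\tau\sum_jw_j}{\nu}.$$

This is possible because the two right-hand sides are orthonormal. Put

$$A=[\,g_1,\ \tau g_2,\ \sqrt{\lambda_1}\,w_1,\dots,\sqrt{\lambda_s}\,w_s\,],\qquad b=(1,0,-N-2,\dots,-N-2)^T.$$

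Then $\|A\|_2=1$, the point $(\sqrt3,0,\dots,0)^T$ is feasible, and $y_1=\mathbf e_1$. Since $\|Au_k\|\le\|y_k\|\le1$, only the first two inequalities can be violated for $k\le N+1$. Let $\beta_k$ be the second component of $b-Ax_k$.

The vector $A^Ty_1$ involves only two eigenvalues of $A^TA$, so the first subproblem is solved exactly. Thus $Ax_2=(g_1+g_2)/\sqrt3$, and $\beta_2=1/(\sqrt3\,\nu)>2/5$ for small $\tau$.

Suppose that $2\le k\le N$ and $\beta_k\ge1/3$. By (2.1), $y_k-Au_k=p(AA^T)y_k$ for a polynomial $p$ of degree at most $s$ with $p(0)=1$. This vector has norm at most $1$, and $\langle y_k,w_j\rangle=\tau\beta_k/\nu$. Hence $|p(\lambda_j)|\le3\nu/\tau$ for $1\le j\le s$. Lagrange interpolation at $0,\lambda_1,\dots,\lambda_s$ gives $|1-p(\tau^2)|\le c_s\tau$, where $c_s$ depends only on $s$.

It follows that $|\langle Au_k,g_2\rangle|\le c_s\tau$. Since $\langle Au_k,g_3\rangle=0$ and $\|Au_k\|\le1$, we obtain

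$$|\beta_{k+1}-\beta_k|=|\langle Au_k,\mathbf e_2\rangle|\le(c_s+\sqrt s)\tau.$$

Take $\tau$ so small that also $N(c_s+\sqrt s)\tau\le1/15$. By induction, $\beta_k\ge1/3$ for $2\le k\le N+1$, and so $\Delta_{N+1}\ge1/9$. This proves part (iv) and completes the proof of Theorem 3. □

## 5 Concluding remarks

In the convergence bound for the fixed matrix iteration, truncating LSQR after $s$ steps amounts to changing the norm in Hoffman's inequality. The weight $\omega_s=\frac12\sin^2\frac{\pi}{2s}$ is the smallest for which the one-step bound (3.2) holds on all systems. The resulting iteration count has the optimal leading constant as $H_{\omega_s}\to\infty$. By (3.1), once $s\ge\kappa$ we have $H_{\omega_s}^2\le(1+\pi^2/8)H_0^2$, so further inner steps can improve the bound (3.7) only by a constant factor.

These results concern Algorithm IFM in exact arithmetic. We do not claim that it needs fewer matrix–vector products than restarted accelerated gradient methods [14], or than methods with a warm-started inner solver. The optimality of $\omega_s$ refers to a single outer step. Over many steps, Example 2 confirms the order $s^{-2}$, but we have not determined the best constant. Performance estimation techniques for methods with subspace minimization [3] may help with that question.
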